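# ASYMPTOTICALLY SHARP BOUNDS ON THE INSTABILITY OF SOLUTION RULES FOR LEXICOGRAPHIC COMBINATORIAL MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

A route, a network or an assignment is often judged by several criteria ranked in importance, and the numbers entering these criteria are rarely known exactly. For this reason much work has been devoted to the behavior of the optimal set of a discrete problem under perturbation of its data (see, e.g., [1–3]). For minimax criteria optimized one after another, Emelichev and Gurevsky [4, 5] characterized five types of stability, and a formula for a quasi-stability radius was given in [6].

The criteria of [4, 5] tell whether the optimal set of a given instance has the continuity that Hadamard required of a correct problem. They do not tell how stable an algorithm can be if it must answer on all instances, the incorrect ones included. The usual remedy is regularization (for vector linear problems see [2]), in which a slightly changed problem is solved in place of the given one. A discrete answer must still jump somewhere. A natural measure of the remaining instability is therefore the number of different answers that occur arbitrarily close to one input.

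This measure is known in rounding and in learning theory, where it is called list replicability. Vectors in $\mathbf R^d$ can be rounded with at most $d+1$ results near any point, and this is best possible [7, 8]. The list size governs the probability that repeated runs agree [9], and it has been determined topologically for several learning problems [10]. The closest result is that of Zhang [11, Theorem 15.4], who expresses such a quantity for a finite concept class by a Leray number. His question corresponds to a single minimax criterion. For $n$ criteria and $m$ elements, rounding the whole matrix gives the upper bound $nm+1$. We know of no earlier lower bound that grows with $n$.

In this paper we show that for $n\ge2$ at most $(n-1)m+1$ answers are ever needed, and that a rule achieving this is computable with polynomially many feasibility tests. We also show that $(1-o(1))(n-1)m$ answers are unavoidable, whatever the running time, for the spanning tree, path, salesman and assignment problems on complete (or complete bipartite) graphs of size $p$, provided $\log n=o(p)$. For these problems the second criterion thus costs almost nothing, while each later one adds about $m$ answers. With linear criteria there is no growth in $n$. The exact value for an arbitrary system of trajectories is not determined here.

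We use the notation of [4]. Let $N_m=\{1,\dots,m\}$, $m\ge2$, and let $T$ be a nonempty system of nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ put

$$f_i(t,A)=\max_{j\in t}a_{ij},\quad i\in N_n .$$

The problem $Z^n(A)$ asks for the set $L^n(A)$ of trajectories whose vector $(f_1,\dots,f_n)$ is lexicographically least. Let $\|B\|=\max|b_{ij}|$ and $\Xi(\varepsilon)=\{B\in\mathbf R^{n\times m}:\|B\|<\varepsilon\}$.

A trajectory $t$ is called *$\varepsilon$-optimal* for $A$ if

$$\exists B\in\Xi(\varepsilon)\quad (t\in L^n(A+B)).$$

An *$\varepsilon$-rule* is any mapping $\varphi:\mathbf R^{n\times m}\to T$ such that $\varphi(A)$ is $\varepsilon$-optimal for every $A$. Its *order* is

$$\max_{A}\ \min_{\delta>0}\ |\varphi(A+\Xi(\delta))| .$$

Let $\varkappa_n(T)$ be the least order of an $\varepsilon$-rule. This number does not depend on $\varepsilon>0$, since $L^n(\lambda A)=L^n(A)$ for $\lambda>0$.

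Note that an $\varepsilon$-rule solves $Z^n(A)$ exactly whenever $L^n(A+B)\subseteq L^n(A)$ for all $B\in\Xi(\varepsilon)$, which is the condition of stability in [4]. Note also that the error cannot be dispensed with. An exact rule takes every inclusion-minimal trajectory as a value in every neighborhood of the zero matrix.

A *feasibility test* decides whether a given subset of $N_m$ contains a trajectory. By $\dim T$ we denote the dimension of the convex hull of the incidence vectors of the trajectories.

**Theorem 1.** *For every system $T$ and every $n\ge2$,*

$$\varkappa_n(T)\le(n-1)m+1 .$$

*More precisely, some $\varepsilon$-rule takes at most $(n-1)m+1$ values on every set $A+\Xi(\delta)$, where $\delta=\varepsilon/(24nm^2)$. It uses $O(m+n\log m)$ feasibility tests and polynomially many arithmetic operations. For $2\le n\le m$ there is a system with $\varkappa_n(T)\ge(n-1)(m-n+1)$.*

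**Theorem 2.** *Let $T$ be one of the following systems, and let $m$ be the number of edges of the graph:*

*(i) the spanning trees of $K_p$,*

*(ii) the simple paths between two given vertices of $K_p$,*

*(iii) the Hamiltonian cycles of $K_p$,*

*(iv) the perfect matchings of $K_{p,p}$.*

*If $p\to\infty$, $n=n(p)\ge2$ and $\log n=o(p)$, then*

$$\varkappa_n(T)=(1+o(1))(n-1)m .$$

*For fixed $n\ge 2$ we have $\varkappa_n(T)=(n-1)m+O(p)$.*

At the two ends of the range of $n$ there are exact values.

**Theorem 3.** *For every system, $\varkappa_1(T)\le\varkappa_2(T)\le\dim T+1$. Both inequalities are equalities if the incidence vectors of the trajectories are the vertices of a polytope of the form $\{y\ge0:My=b\}$.*

**Theorem 4.** *Let $N_m$ be partitioned into $r$ sets such that every trajectory has exactly one element in each. Then $\varkappa_n(T)=|T|$ for $n>r|T|$.*

For the assignment problem the least order is therefore exactly $(p-1)^2+1$ with one or two criteria. It is asymptotic to $(n-1)p^2$ in the range of Theorem 2, and it equals $p!$ for large $n$. Randomization does not remove the obstacle.

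**Corollary.** *Suppose that an algorithm, possibly randomized, receives $A+B$ with $B$ uniformly distributed in $\Xi(\sigma)$, $\sigma>0$, and always returns a trajectory that is $\varepsilon$-optimal for its input. Then for some $A$ two independent runs agree with probability at most $1/\varkappa_n(T)$. For the rule of Theorem 1 and $\sigma\le\delta$, they agree with probability at least $1/((n-1)m+1)$ for every $A$.*

We begin with the upper bounds. By scaling, they may be proved for $\varepsilon=3$. Write $f_i(t)$ for $f_i(t,A)$. We say that $t'$ *refutes $t$ at index $k$* if

$$f_k(t')<f_k(t)-2\quad\text{and}\quad a_{ij}\le f_i(t)-2\ \text{ for all } i<k,\ j\in t'\setminus t .$$

The first lemma uses the scenario most favorable to $t$, a familiar device of interval optimization.

**Lemma 1.** *A trajectory $t$ that is not refuted is $3$-optimal for $A$.*

*Proof.* Put $\tilde a_{ij}=\min\{a_{ij}+2,f_i(t)\}$ for $j\in t$, and $\tilde a_{ij}=a_{ij}+2$ for $j\notin t$. Then $\|\tilde A-A\|\le2$ and $f_i(t,\tilde A)=f_i(t)$.

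Suppose that $t'$ is lexicographically better than $t$ for $\tilde A$, and that they first differ in criterion $k$. For $i<k$ and $j\in t'\setminus t$ we have $a_{ij}+2=\tilde a_{ij}\le f_i(t)$. Every $j\in t'$ has $\tilde a_{kj}<f_k(t)$, and hence $\tilde a_{kj}=a_{kj}+2$. So $t'$ refutes $t$. ∎

The main step is to fold the first and the last row into one vector. Let $n\ge2$ and put

$$v=\min_{t\in T}f_1(t),\qquad u_j=a_{1j}-v,\qquad b_j=-\sum_{h\in N_m}\min\{1,\max\{0,a_{nh}-a_{nj}\}\},$$

$$w_j=\begin{cases}b_j,&u_j\le0,\\ (1-u_j)\,b_j,&0\le u_j\le1,\\ \min\{u_j-1,\,1\},&u_j\ge1 .\end{cases}$$

Thus $w_j$ records the last criterion for elements that are safe under the first one, and it grows as an element becomes unsafe. Since $1-m\le b_j\le0$, we have $w_j\ge b_j$ and

$$u_j\le0\ \Rightarrow\ w_j\le0,\qquad\qquad w_j<1\ \Rightarrow\ u_j<2. \tag{1}$$

If $A$ is replaced by $A+B$, then $u_j$ changes by at most $2\|B\|$ and $b_j$ by at most $2(m-1)\|B\|$. The function $w_j$ is $(m-1)$-Lipschitz in $u_j$ and $1$-Lipschitz in $b_j$. So $w_j$ changes by at most $4m\|B\|$.

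**Lemma 2.** *Let $w_j<1$ for all $j\in t$, and let $t'$ refute $t$ at index $k$. Then $k\ge2$, and $w_j\le0$ for all $j\in t'\setminus t$. If $k=n$, there is $l\in t\setminus t'$ such that $w_j\le w_l-1$ for all $j\in t'\setminus t$.*

*Proof.* By (1), $f_1(t)<v+2$. Hence $k\ne1$, and every $j\in t'\setminus t$ has $u_j<0$, so that $w_j=b_j\le0$.

Let $k=n$, and choose $l\in t$ with $a_{nl}=f_n(t)$. Every $j\in t'$ has $a_{nj}<a_{nl}-2$, so $l\notin t'$. Each term of the sum defining $-b_j$ is at least the corresponding term for $-b_l$, and for $h=l$ these terms are $1$ and $0$. Thus $w_j=b_j\le b_l-1\le w_l-1$ for $j\in t'\setminus t$. ∎

**Proof of the upper bound in Theorem 1.** Put $K=(n-1)m+1$. Let $\Phi(A)\in\mathbf R^{K-1}$ consist of the vector $w$ and the rows $2,\dots,n-1$ of $A$. Take $\tau\in[0,1)$ and replace every coordinate $x$ of $\Phi(A)$ by $\hat x=\lfloor x+\tau\rfloor$. Denote the resulting integer vector by $z(A,\tau)$, and define

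$$T_1=\{t\in T:\ \hat w_j\le0\ \text{ for all } j\in t\},$$

$$T_i=\operatorname{Arg\,min}\Big\{\max_{j\in t}\hat a_{ij}:\ t\in T_{i-1}\Big\},\quad 2\le i\le n-1 .$$

By (1), $T_1$ contains every minimizer of $f_1$, so all these sets are nonempty. Rank the elements by increasing $\hat w_j$, breaking ties by index, and let $\pi(j)$ be the rank of $j$. Let $t$ be the trajectory of $T_{n-1}$ that minimizes $\sum_{j\in t}2^{\pi(j)}$. This is a lexicographic bottleneck choice in the sense of [12]. The trajectory $t$ depends only on $z=z(A,\tau)$, and we write $t=\psi(z)$.

We claim that $t$ is not refuted. Its elements have $w_j<1$, so Lemma 2 applies. Suppose that $t'$ refutes $t$ at index $k$. Then $k\ge2$ and $t'\in T_1$. Rounding is monotone, so induction on $i$ gives $t'\in T_i$ for all $i<k$.

If $k<n$, then $\max_{j\in t'}\hat a_{kj}<\max_{j\in t}\hat a_{kj}$, contrary to $t\in T_k$. If $k=n$, then $t'\in T_{n-1}$, and some $l\in t\setminus t'$ has $\hat w_l>\hat w_j$ for all $j\in t'\setminus t$. This contradicts the choice of $t$. By Lemma 1, $\psi(z(A,\tau))$ is $3$-optimal for every $\tau$.

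It remains to choose $\tau$. The following is a form of the rounding with $d+1$ results from [7, 8]. As $\tau$ runs through $[0,1)$, each coordinate of $z(A,\tau)$ changes at most once, so this vector takes at most $K$ values. For a given $z$, the set of $\tau$ with $z(A,\tau)=z$ is the interval

$$[0,1)\cap\big[\max_h(z_h-\Phi_h(A)),\ \min_h(z_h+1-\Phi_h(A))\big).$$

Denote its length by $\ell(A,z)$. Then $|\ell(A+B,z)-\ell(A,z)|\le8m\|B\|$.

Put $\varphi(A)=\psi(z)$, where $z$ is the first value for which $\ell(A,z)$ is largest. This length is at least $1/K$. Let $\|B\|<1/(8nm^2)\le1/(8mK)$. Then the vector $z$ chosen for $A+B$ has $\ell(A,z)>0$, so it is one of the at most $K$ values belonging to $A$. This proves the bound, with $\delta=\varepsilon/(24nm^2)$.

Each $T_i$ consists of all trajectories inside some set $S_i\subseteq N_m$. The number $v$ and each $S_i$ are found by binary search. The trajectory $\psi(z)$ is obtained from $S_{n-1}$ by trying to delete its elements in order of decreasing rank. This takes $O(m+n\log m)$ feasibility tests. ∎

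**Proof of the inequalities in Theorem 3.** Appending a zero row turns a rule for two criteria into a rule for one. Hence $\varkappa_1\le\varkappa_2$.

Let $n=2$, let $Q$ be the convex hull of the incidence vectors, and put $\lambda=4m^2$. The strictly convex function

$$\sum_{j\in N_m}\lambda^{w_j}\big(x_j+x_j^2/2\big)$$

has a unique minimizer $x(A)$ on $Q$, and it depends continuously on $A$. Fix a triangulation of $Q$ without new vertices. Let $t=\varphi(A)$ be a vertex with the largest barycentric coordinate at $x(A)$. This coordinate is at least $1/(\dim T+1)$. By continuity, every trajectory chosen close enough to $A$ has a positive coordinate at $x(A)$. So the order of $\varphi$ is at most $\dim T+1$.

The point $x(A)$ minimizes on $Q$ the linear function with coefficients $c_j=\lambda^{w_j}(1+x_j(A))$. The vertex $t$ has positive weight in $x(A)$, so it minimizes this function too. Therefore $\sum_{t\setminus t'}c_j\le\sum_{t'\setminus t}c_j$ for all $t'\in T$. Since $\lambda^{w_j}\le c_j\le2\lambda^{w_j}$ and $\lambda^{1/2}=2m$, we obtain

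$$\forall l\in t\setminus t'\quad\exists j\in t'\setminus t\quad (w_l\le w_j+1/2). \tag{2}$$

Taking for $t'$ a minimizer of $f_1$ and using (1), we see that $w_l\le1/2$ for all $l\in t$. By Lemma 2, a refutation of $t$ would have index $2$ and would contradict (2). By Lemma 1, $\varphi$ is a $3$-rule. ∎

We turn to the lower bounds. Write $\operatorname{supp}y=\{h:y_h\ne0\}$. The next lemma is a variant of the polytopal Sperner lemma [13] in which the labels may lie outside the polytope.

**Lemma 3.** *Let $H$ be an affine subspace of a coordinate space, and let $Y=\{y\in H:y\ge0\}$ be a $d$-dimensional polytope with affine hull $H$. Let every $y\in Y$ carry a label $c(y)$ from a finite set. Let every label $c$ be assigned a point $y^c\in H$ so that $\operatorname{supp}y^{c(y)}\subseteq\operatorname{supp}y$ for all $y\in Y$. Then some point of $Y$ has at least $d+1$ labels in each of its neighborhoods.*

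*Proof.* The case $d=0$ is trivial. Let $d\ge1$ and suppose the contrary. By compactness, $Y$ has a triangulation in which every simplex carries at most $d$ labels. Send each vertex $y$ to $y^{c(y)}$, and extend affinely to a mapping $g:Y\to H$. Its image has dimension at most $d-1$, so it misses some relative interior point $y^0$ of $Y$.

A coordinate that vanishes at $y\in Y$ vanishes at all vertices of the smallest simplex containing $y$, and hence at $g(y)$. At a boundary point $y$, some coordinate vanishes that is positive at $y^0$. So the segment from $y$ to $g(y)$ avoids $y^0$.

Consequently the inclusion of $\partial Y$ in $H\setminus\{y^0\}$ is homotopic to $g|_{\partial Y}$. The latter extends over $Y$ and is therefore null-homotopic. This is impossible, because the inclusion is a homotopy equivalence onto a space homotopy equivalent to $S^{d-1}$. ∎

The idea of the construction is that the first rows of the matrix select a branch of the problem. Each branch then has a row of its own, which cannot distinguish the trajectories within any other branch. As a result, the instabilities of the branches add up.

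Let $Z,C,D_1,\dots,D_r$, $r\ge0$, be pairwise disjoint subsets of $N_m$, and put $D=D_1\cup\dots\cup D_r$. Suppose that every trajectory avoiding $Z$ meets every $D_k$. A *branch* is a sequence $\alpha\in D_1\times\dots\times D_r$. We identify branches and their prefixes with their sets of terms, and put

$$T_\alpha=\{t\in T:\ t\cap Z=\varnothing,\ t\cap D=\alpha\}.$$

A *frame* for $\alpha$ is an affine subspace $H_\alpha\subseteq\mathbf R^C$ such that $P_\alpha=\{y\in H_\alpha:y\ge0\}$ is a nonempty polytope with affine hull $H_\alpha$, and the following conditions hold:

(a) for every $y\in P_\alpha$ there is $t\in T_\alpha$ with $t\cap C\subseteq\operatorname{supp}y$;

(b) for every $t\in T_\alpha$ there is $y^t\in H_\alpha$, not necessarily nonnegative, with $\operatorname{supp}y^t\subseteq t$.

**Lemma 4.** *Let $\mathcal A$ be a nonempty set of branches having frames of dimensions $d_\alpha$. Suppose that these branches have at most $n$ distinct prefixes in all, counting the empty prefix and the branches themselves. Then*

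$$\varkappa_n(T)\ge\sum_{\alpha\in\mathcal A}(d_\alpha+1).$$

*Proof.* Scale the frames so that $P_\alpha\subseteq[0,1]^C$. By (a) and compactness, there is $c\in(0,1/|\mathcal A|]$ such that for every $\alpha\in\mathcal A$ and $y\in P_\alpha$ some $t\in T_\alpha$ has $y_j\ge c$ for all $j\in t\cap C$.

Write $H_\alpha=\{y:M_\alpha y=e_\alpha\}$. Let $H$ be the space of all families $y=(\mu_\alpha,y^\alpha)_{\alpha\in\mathcal A}$ with

$$\sum_\alpha\mu_\alpha=1,\qquad M_\alpha y^\alpha=\mu_\alpha e_\alpha .$$

Let $Y$ be its nonnegative part. Since $P_\alpha$ is bounded, the points of $Y$ are exactly those with $\mu_\alpha\ge0$ and $y^\alpha\in\mu_\alpha P_\alpha$. Thus $Y$ is the join of the polytopes $P_\alpha$. Both $Y$ and $H$ have dimension $\sum(d_\alpha+1)-1$. For a sequence $\beta$, let $\mu(\beta)$ be the sum of the $\mu_\alpha$ over the branches in $\mathcal A$ that begin with $\beta$.

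Fix $\Lambda$ with $\Lambda(c/2)^{r+1}\ge2\varepsilon$. For $y\in Y$ define a matrix $A(y)$. Its rows are indexed by the prefixes in order of nondecreasing length, and any remaining rows are zero and come last. For a prefix $\beta$ of length $k$ put

$$a_{\beta j}=\begin{cases}\Lambda,& j\in Z\cup\big((D_1\cup\dots\cup D_k)\setminus\beta\big),\\ -\Lambda\,\mu(\beta,j),& k<r,\ j\in D_{k+1},\\ -\Lambda\,y^\beta_j,& k=r,\ j\in C,\\ -2\Lambda,&\text{otherwise.}\end{cases}$$

Let $\tilde A=A(y)+B$ with $B\in\Xi(\varepsilon)$, and let $t\in L^n(\tilde A)$. We shall prove that

$$\exists\alpha\in\mathcal A\quad\big(t\in T_\alpha,\ \ \mu_\alpha>0,\ \ t\cap C\subseteq\operatorname{supp}y^\alpha\big). \tag{3}$$

Suppose that we have found a prefix $\beta\subseteq t$ of length $k$ with $\mu(\beta)\ge(c/2)^k$. The empty prefix serves for $k=0$. Choose a trajectory $t^*$ for comparison as follows.

- If $k<r$, take a branch $\alpha^*$ that begins with $\beta$ and has $\mu_{\alpha^*}\ge c\mu(\beta)$, and take any $t^*\in T_{\alpha^*}$.
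- If $k=r$, take $t^*\in T_\beta$ with $y^\beta_j\ge c\mu(\beta)$ for all $j\in t^*\cap C$.

In both cases

$$a_{\beta j}\le-\Lambda c\,\mu(\beta)\quad\text{for all } j\in t^*. \tag{4}$$

Consider a row $\beta'$ that precedes $\beta$, and let $k'\le k$ be its length. If $\beta'$ is not a prefix of $\beta$, then some elements of $t^*$ have entry $\Lambda$ in this row. All of them belong to $\beta$, and the other elements of $t^*$ have nonpositive entries. If $\beta'$ is a prefix of $\beta$, then $k'<k$. The term of $\beta$ in position $k'+1$ has entry at least $-\Lambda$, and all other elements of $t^*$ have entry $-2\Lambda$.

Since $\Lambda>2\varepsilon$, in either case the maximum of row $\beta'$ of $\tilde A$ over $t^*$ is attained on $\beta$. As $\beta\subseteq t$, it follows that $f_{\beta'}(t^*,\tilde A)\le f_{\beta'}(t,\tilde A)$.

So $t^*$ is no worse than $t$ in every row before $\beta$. The optimality of $t$ now gives $f_\beta(t,\tilde A)\le f_\beta(t^*,\tilde A)$. By (4), every $j\in t$ satisfies

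$$a_{\beta j}<-\Lambda c\,\mu(\beta)+2\varepsilon\le-\Lambda(c/2)\,\mu(\beta)<0 .$$

In particular, $t$ avoids $Z$ and $(D_1\cup\dots\cup D_k)\setminus\beta$. If $k<r$, then $t$ contains some $j\in D_{k+1}$, and $\mu(\beta,j)\ge(c/2)\mu(\beta)$. We continue with the prefix $(\beta,j)$. If $k=r$, we have obtained (3) with $\alpha=\beta$.

Now let $\varphi$ be an $\varepsilon$-rule, and label $y\in Y$ by $\varphi(A(y))$. By (3), each label $t$ belongs to some $T_\alpha$ with $\alpha\in\mathcal A$, and this $\alpha$ is unique. Assign to $t$ the point of $H$ with $\mu_\alpha=1$, $y^\alpha=y^t$ and all other coordinates zero. By (3) and (b), the hypothesis of Lemma 3 holds. Since $A(y)$ is continuous in $y$, the order of $\varphi$ is at least $\dim Y+1$. ∎

**Completion of the proofs of Theorems 1 and 3.** For Theorem 1, split $N_m$ into a set $D_1$ of size $n-1$ and a set $C$ of size $m-n+1$. Let $T$ consist of all pairs with one element in each set, and put $Z=\varnothing$. Each of the $n-1$ branches has the frame $\sum_{j\in C}y_j=1$, of dimension $m-n$. There are $n$ prefixes, so Lemma 4 applies.

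For Theorem 3, take $r=0$, $Z=\varnothing$ and $C=N_m$. The affine hull of the given polytope is a frame for the empty branch. Indeed, the support of any point of the polytope contains the support of a vertex, and the incidence vector of $t$ serves as $y^t$. Hence $\varkappa_1(T)\ge\dim T+1$. ∎

**Proof of Theorem 4.** Take the sets of the partition as $D_1,\dots,D_r$, and put $Z=C=\varnothing$. Every trajectory is a branch with a frame of dimension $0$. There are at most $1+r|T|$ prefixes. Lemma 4 gives $\varkappa_n(T)\ge|T|$, and the reverse inequality is trivial. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bounds. Let $r\ge1$ and $q\ge3$ satisfy $rq=o(p)$. For each of the four systems we exhibit $q^r$ branches, formed by $r$ independent choices among $q$ edges, whose frames satisfy

$$d_\alpha+1\ge m-O(rqp). \tag{5}$$

*(i) Spanning trees.* Set aside vertices $x_1,\dots,x_r$. Let $C$ be the edge set of the complete graph on the other $p'=p-r$ vertices. Let $D_k$ consist of $q$ edges joining $x_k$ to that graph, and put all remaining edges in $Z$.

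Order the $p'$ vertices, and direct each edge of $C$ toward its earlier end. Let $H_\alpha$ be the space of real flows with net outflow $1$ at every vertex except the first. The nonnegative flows form a polytope, since the orientation is acyclic. Splitting the outflow of each vertex equally among its outgoing arcs gives a strictly positive flow. So this polytope spans $H_\alpha$, and $d_\alpha=\binom{p'}2-p'+1$.

In a nonnegative flow every vertex except the first has a positive outgoing arc. Choosing one such arc for each of them gives a spanning tree, which proves (a). For $t\in T_\alpha$ the set $t\cap C$ is a spanning tree of the $p'$ vertices and carries a real flow with the prescribed outflows. This proves (b).

*(ii) Paths.* Form a chain of vertices $x_1,\dots,x_{r+1}$, where $x_1$ is the source, and of disjoint sets $W_1,\dots,W_r$ of $q$ further vertices each, avoiding the sink. Join $W_k$ completely to $x_k$ and to $x_{k+1}$. Let $D_k$ consist of the edges between $x_k$ and $W_k$. Let $C$ be the edge set of the complete graph on $x_{r+1}$ and the vertices outside the chain. This graph has $p'=p-r(q+1)$ vertices. Put in $Z$ all edges that lie neither in the chain nor in $C$. Every path avoiding $Z$ uses one edge of each $D_k$.

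Order the $p'$ vertices with $x_{r+1}$ first and the sink last, and direct the edges of $C$ forward. Let $H_\alpha$ be the space of real flows of value $1$ from $x_{r+1}$ to the sink. The orientation is acyclic and every arc lies on a directed path between these vertices. So the nonnegative flows form a polytope spanning $H_\alpha$, and again $d_\alpha=\binom{p'}2-p'+1$. The support of a nonnegative flow contains a path, which gives (a). The signed incidence vector of a path gives (b).

*(iii) Hamiltonian cycles.* Take the same chain and the same sets $D_k$, and add to the chain all edges inside each $W_k$. Let $R$ be the set of vertices outside the chain. We use the following result [14]: for every sufficiently large $h$ there is a non-Hamiltonian graph with $h$ vertices and at most $2h$ edges that becomes Hamiltonian when any missing edge is added. Let $G$ be such a graph on $R\cup\{x\}$, where $x$ is an auxiliary vertex.

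Keep the chain, all edges inside $R$, and the edges from $x_1$ and $x_{r+1}$ to the neighbors of $x$ in $G$. Put all other edges in $Z$. Let $C$ consist of the edges inside $R$ that are missing from $G$, and let $H_\alpha$ be given by $\sum_{j\in C}y_j=1$. Then $d_\alpha+1=|C|=\binom{|R|}2-O(p)$.

A Hamiltonian cycle avoiding $Z$ meets $D_k$, since otherwise it could enter and leave $W_k$ only through $x_{k+1}$. Let $t\in T_\alpha$. An even number of its edges leave $W_k$, and exactly one of them goes to $x_k$. So exactly one goes to $x_{k+1}$. Consequently each of $x_1,x_{r+1}$ sends exactly one edge of $t$ to $R$, and $t$ induces a Hamiltonian path of $R$ whose ends are neighbors of $x$. This path uses some $j\in C$, because $G$ is not Hamiltonian. The corresponding unit vector gives (b).

Conversely, for any $j\in C$ the graph $G+j$ has a Hamiltonian cycle. Replace its vertex $x$ by a traversal of the whole chain that enters the sets $W_k$ along $\alpha$. The result is a trajectory $t\in T_\alpha$ with $t\cap C=\{j\}$, which gives (a).

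*(iv) Perfect matchings.* Let $D_k$ consist of all edges at the $k$-th left vertex, $k\le r$. Put $Z=\varnothing$, and let $C$ contain the other edges. Reserve for these $r$ vertices disjoint groups of $q$ right vertices, and use the branches that match each of them into its own group. Let $H_\alpha$ consist of the vectors that vanish on the edges at vertices covered by $\alpha$ and have sum $1$ at every other vertex. Then $P_\alpha$ is the polytope of doubly stochastic matrices of order $p-r$. Conditions (a) and (b) follow from Birkhoff's theorem, and $d_\alpha=(p-r-1)^2$.

This proves (5). For fixed $n$, take $r=1$, $q=\max\{3,n-1\}$ and $n-1$ branches. They have $n$ prefixes, and Lemma 4 gives $\varkappa_n(T)\ge(n-1)m-O(p)$.

In the general case choose $q\to\infty$ so slowly that $q\log n=o(p)$. If $n-1\le q$, take $r=1$ and $s=n-1$ branches as before. Otherwise put

$$r=\lceil\log_q n\rceil,\qquad s=\lfloor(n-r)(1-1/q)\rfloor,$$

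and take the first $s$ branches in lexicographic order. The number of their prefixes is

$$\sum_{h=0}^r\lceil s/q^h\rceil\le\frac{sq}{q-1}+r\le n .$$

Since $(2+\log_qn)/n\le3/q$ for $n\ge q$, we also have $s\ge n(1-4/q)$. In both cases $rq=o(p)$ and $s\ge(1-o(1))(n-1)$. Lemma 4 and (5) give $\varkappa_n(T)\ge(1-o(1))(n-1)m$. ∎

**Proof of the Corollary.** We argue as in [9]. Let $g_t(A)$ be the probability of the answer $t$. It is an average of a bounded measurable function over a cube centered at $A$, so it is continuous in $A$. Choosing a most probable answer defines an $(\varepsilon+\sigma)$-rule. Hence there is a matrix $A$ such that $\varkappa_n(T)$ different trajectories are chosen arbitrarily close to it. By continuity, all of them have the largest probability at $A$. Therefore

$$\sum_tg_t(A)^2\le\max_tg_t(A)\le1/\varkappa_n(T).$$

The second assertion holds because two independent samples from a distribution on at most $K$ points agree with probability at least $1/K$. ∎

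Note that the growth with $n$ is not confined to complete graphs. The frame in case (i) exists for every connected graph: order the vertices so that each one after the first has an earlier neighbor. Thus, for the spanning trees of any 2-connected simple graph with $p$ vertices, $m$ edges and a vertex of degree at least $n-1\ge1$,

$$(n-1)(m-2p+4)\le\varkappa_n(T)\le(n-1)m+1 .$$

Note finally that this growth does not occur for the linear criteria $\sum_{j\in t}a_{ij}$, where the order $\dim T+1$ suffices for every $n$. To see this, minimize $\sum_j(a_{1j}x_j+\varepsilon x_j^2/4)$ over $Q$ and choose a vertex as in the proof of Theorem 3. This vertex is optimal for a first row changed by at most $\varepsilon/2$. A further change by $\varepsilon/4$ makes it the only optimum, so the later criteria play no part. Minimax criteria have ties that survive all small perturbations, and Lemma 4 uses exactly these ties.

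**Literature**

1. Yu.N. Sotskov, V.K. Leontev, E.N. Gordeev. Some concepts of stability analysis in combinatorial optimization // Discrete Applied Mathematics. 1995. V. 58. N 2. PP. 169–190.
2. V.A. Emelichev, E. Girlich, Yu.V. Nikulin, D.P. Podkopaev. Stability and regularization of vector problems of integer linear programming // Optimization. 2002. V. 51. N 4. PP. 645–676.
3. I.V. Sergienko, V.P. Shilo. Discrete Optimization Problems: Issues, Solution Methods and Investigations. (In Russian) "Naukova Dumka", Kiev (2003).
4. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems. Belarusian State University, Minsk.
5. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
6. V.A. Emelichev, A.V. Karpuk, K.G. Kuzmin. On quasistability of the lexicographic minimax combinatorial problem with decomposing variables. (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2010. V. 17. N 3. PP. 32–45.
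7. J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N.V. Vinodchandran. Geometry of rounding // arXiv:2211.02694. 2022.
8. P. Dixon, A. Pavan, J. Vander Woude, N.V. Vinodchandran. List and certificate complexities in replicable learning // arXiv:2304.02240. 2023.
9. Z. Chase, S. Moran, A. Yehudayoff. Replicability and stability in learning // arXiv:2304.03757. 2023.
10. A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Simplicial covering dimension of extremal concept classes // arXiv:2511.11819. 2025.
11. G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices // arXiv:2611.10408. 2026.
12. R.E. Burkard, F. Rendl. Lexicographic bottleneck problems // Operations Research Letters. 1991. V. 10. N 5. PP. 303–308.
13. J.A. De Loera, E. Peterson, F.E. Su. A polytopal generalization of Sperner's lemma // Journal of Combinatorial Theory, Series A. 2002. V. 100. N 1. PP. 1–26.
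14. L.H. Clark, R.C. Entringer, H.D. Shapiro. Smallest maximally nonhamiltonian graphs II // Graphs and Combinatorics. 1992. V. 8. PP. 225–231.
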